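# Phase Retrieval and Super-Resolution from Coded Patterns through a General Known Optical System

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a fixed signal $x\in\mathbb C^n$ that is modulated by independent complex Gaussian masks and observed in intensity through an arbitrary known $m\times n$ matrix. The pixels are linked by a random walk, and $x$ is identifiable exactly when the spectral gap $\gamma$ of this walk is positive. In the far field $\gamma=1$, but in a microscope it can be polynomially small.

We show that a sequence of semidefinite programs, started at zero, converges linearly in a local error metric with $O(\tau\log^4(m+n))$ fresh masks per step. Here $\tau$ is a leverage parameter that can stay small as $\gamma$ tends to zero. Without noise, exact recovery costs one more factor, logarithmic in the dimensions, in $1/\gamma$ and in the inverse brightness of the weakest detector.

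As an application, take a coherent microscope with a hard-edged pupil, any known aberration, and an object whose modulus is bounded above and below. On a grid oversampled at least twice, $O((\mathrm{SRF}+\log n)\log^5 n)$ noiseless images suffice for exact recovery, where SRF is the super-resolution factor. At least SRF images are necessary. Finally, if the mean intensities are known within a constant factor, noiseless one bit comparisons of $r$ pairs of images give a local error of order $\tau/r$, up to logarithms, under unknown increasing distortions.

## 1 Introduction

### 1.1 Phase Retrieval Away from the Far Field

A camera measures the intensity of a wave and loses its phase. A lens also removes the frequencies outside its pupil. Coded illumination addresses both losses: the object is multiplied by several known masks, and one image is recorded for each. If $A\in\mathbb C^{m\times n}$ describes the optics between the object and the $m$ detectors, a mask $w$ produces the pattern

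$$
b(w)=|A\,\mathrm{Diag}(\bar w)\,x|^2\in\mathbb R_+^m,\qquad w\sim\mathcal{CN}(0,I_n). \tag{1}
$$

The conjugate is only a notational convenience.

Mroueh [15] treated the case where the camera records the low frequencies of the masked object. With microscopy as a motivation, he showed that comparing pairs of such patterns gives super-resolution. A remark in that paper suggests replacing the Fourier transform by any unitary matrix.

This change alters the problem. In the far field every detector sees every pixel with the same weight. In the image plane of a microscope, or in the near field, $A$ is a convolution, and a detector sees mostly a small part of the object. Relative phases must then be carried across the field of view through chains of detectors. We ask two questions.

1. *For a general known system $A$, how many masks allow efficient phase retrieval?*
2. *Can a microscope be super-resolved, in amplitude and phase, from a number of images close to its super-resolution factor?*

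**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms, $\dagger$ for the pseudoinverse, and $\odot$ for the entrywise product. We set $\mathrm{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$ and $N=m+n$, with $n\ge2$. The letters $c,C$ denote positive absolute constants, and $C_R$ depends only on $R$.

### 1.2 Previous Work

**Coded diffraction patterns.** For the Fourier matrix, PhaseLift recovers a fixed signal from $O(\log^4n)$ random masks [2]. This was improved to $O(\log^2 n)$ in [7] and to $O(\log n)$ in [8]. Gauss–Newton iterations are analyzed in [9]. For the low-pass Fourier matrix, [15] obtains error $O((\mathrm{SRF}^2\log^3n/r)^{1/4})$ from $r$ one bit patterns. All these analyses concern matrices whose entries have equal modulus.

**Image-plane and near-field measurements.** Super-resolved phase imaging under speckle illumination has been demonstrated experimentally [20, 21]. Iwen, Perlmutter and Roach [10] prove recovery in the near field for a specially chosen point spread function and a locally supported mask, using all $n$ shifts of that mask. Their bounds extend to other pairs when a lifted linear system is well conditioned. We know of no earlier guarantee with $\mathrm{SRF}\cdot\mathrm{polylog}(n)$ exposures for a microscope with general aberrations.

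**One bit measurements.** Pairwise comparisons were introduced in [16]. For independent real Gaussian sensing vectors and a fixed threshold, Chen and Yuan [4] attain an error nearly inversely proportional to the number of bits.

**Ideas used here.** Graph spectra govern the stability of phase retrieval in [1, 5, 10]. Measuring sampling error relative to a Laplacian comes from spectral sparsification [18]. Correcting a residual with fresh samples is the idea of golfing [6] and of resampled iterations [17]. Subtracting predicted signs from observed signs comes from binary iterative hard thresholding [11, 14], and acts here as variance reduction [12].

### 1.3 This Paper: The Laplacian of an Optical System

We rescale the pixels so that the columns of $A$ have unit norm. We take $\|x\|=1$ and put $\rho=\|A\|^2\ge1$. For each detector let

$$
D_k=\mathrm{Diag}(A_{k1},\dots,A_{kn}),\qquad \sigma_k=\|D_kx\|,\qquad t_k=D_kx/\sigma_k .
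$$

Then $b_k(w)=\sigma_k^2|w^*t_k|^2$, $\sum_kD_k^*D_k=I$ and $\sum_k\sigma_k^2=1$. We call $t_k$ the *view* of detector $k$. A detector with $\sigma_k=0$ reads zero, which shows that all the pixels it sees vanish. We delete such detectors and pixels, so that $\sigma_{\min}=\min_k\sigma_k>0$.

For $z\in\mathbb C^n$, put $\lambda_k(z)=t_k^*D_kz/\sigma_k$. Define $m\times n$ matrices $M_1,\dots,M_n$ by

$$
(M_jz)_k=A_{kj}\big(z_j-\lambda_k(z)x_j\big).
$$

**Definition 1 (Laplacian, gap and leverage).** Let

$$
L_k=D_k^*(I-t_kt_k^*)D_k,\qquad L=\sum_kL_k=\sum_jM_j^*M_j .
$$

Thus $0\preceq L\preceq I$ and $Lx=0$. The *gap* $\gamma$ is the smallest eigenvalue of $L$ on $x^\perp$. For $\eta\ge0$, the *leverage* is

$$
\tau_\eta=\max\Big\{1,\ \Big\|\sum_jM_j(L+\eta I)^\dagger M_j^*\Big\|\Big\},\qquad \tau=\tau_0 . \tag{2}
$$

For $z=f\odot x$, the quantity $z^*Lz$ is the Dirichlet form of $f$ for the following walk. From pixel $j$, go to detector $k$ with probability $|A_{kj}|^2$, and then to pixel $j'$ with probability $|A_{kj'}x_{j'}|^2/\sigma_k^2$.

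When $\eta=0$, the diagonal entries of the matrix in (2) are $\mathrm{tr}(L_kL^\dagger)$. They measure how much of the connectivity rests on each detector. Taking the trace shows that $\tau_\eta\le n$.

**Definition 2 (Local error).** For $X\succeq0$ let $S_k(X)=D_kXD_k^*$ and $p_k(X)=\mathrm{tr}\,S_k(X)$. Set

$$
\Psi_k(X)=\frac{(p_k(X)-\sigma_k^2)^2}{\sigma_k^2}+2\,\mathrm{tr}(L_kX),\qquad \Psi(X)=\sum_k\Psi_k(X).
$$

Up to a factor two, $\Psi(zz^*)$ is the weighted mean square difference between the patterns of $z$ and $x$ over all masks. Lemma 1 proves this, together with

$$
\gamma\|X-xx^*\|_F^2\le\Psi(X),\qquad \sum_j\big|X_{jj}-|x_j|^2\big|\le3\sqrt{\Psi(X)} . \tag{3}
$$

## 2 Main Results

Throughout, $A$ and $x$ are fixed before the masks are drawn. The masks are divided into batches of size $s$. The algorithms are given in Section 5.

**Theorem 1 (Linear convergence).** Let $\eta\in[0,1]$, $T\ge1$ and $s\ge C\tau_\eta\log^4N$. Suppose that each reading of detector $k$ has an error of modulus at most $\nu\sigma_k^2$, where $\nu\le1/4$. The errors may be adversarial, but may not depend on later batches. With probability at least $1-(T+1)N^{-8}$, Algorithm 1, run on $T+1$ batches, returns $X_T\succeq0$ with

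$$
\Psi(X_T)\le4^{-T}+\eta+C\nu^2 .
$$

The gap is not a separate parameter of this theorem, and may even be zero. It enters exact recovery through a logarithm.

**Theorem 2 (Exact recovery).** Suppose that $\gamma>0$ and that there is no noise. Let

$$
s\ge C\tau\log^4N,\qquad T=\Big\lceil C\log\frac{N}{\gamma\sigma_{\min}}\Big\rceil .
$$

With probability at least $1-(T+3)N^{-8}$, Algorithm 2, which uses $(T+2)s$ masks in total, produces iterates $z_i$ such that $\mathrm{dist}(z_i,x)\to0$ quadratically.

To apply these theorems it suffices to bound the leverage. The first bound holds for every system and signal.

**Corollary 1 (General systems).** If $\gamma+\eta>0$, then $\tau_\eta\le4\rho/(\gamma+\eta)$ for $\eta\le1$. Hence, without noise and for $0<\epsilon<1$,

$$
O\Big(\frac{\rho}{\gamma+\epsilon}\,\log^4N\,\log\frac2\epsilon\Big)
$$

masks give $\Psi\le\epsilon$ with the probability in Theorem 1. If $|A_{kj}|^2\ge c/m$ for all $k,j$, then Theorem 2 recovers any fixed $x$ from $O(\rho\log^5N)$ masks.

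We turn to the microscope. Let the pixels form the grid $\mathbb Z_{n_0}^d$, so $n=n_0^d$. The *pupil* is a nonempty set $P\subset\mathbb Z^d$ of any shape, with $P-P\subset(-n_0/2,n_0/2)^d$. Put $\mathrm{SRF}=n/|P|$. Let $A$ be a circular convolution whose transfer function $\hat h$ vanishes outside $P$. We assume:

- **(H1)** $\max_P|\hat h|^2\le R_1\min_P|\hat h|^2$.
- **(H2)** $\|x\|_\infty^2\|\varphi\|^2\le R_2\|x\odot\varphi\|^2$ for every $\varphi$ with spectrum in $P$.

Condition (H1) says that the pupil has a hard edge. The phase of $\hat h$ is unrestricted, so any defocus or other aberration is allowed.

Condition (H2) is a sampling inequality of Logvinenko–Sereda type [13]. It holds with $R_2=\max|x_j|^2/\min|x_j|^2$, whatever the phases of $x$. It also permits opaque pixels. For example, if $n_0$ is even and $|x_j|=\|x\|_\infty$ at all points with even coordinates, it holds with $R_2=2^d$.

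**Corollary 2 (Super-resolution in a microscope).** Assume (H1) and (H2), and put $R=R_1R_2$. Then

$$
\tau\le CR(\mathrm{SRF}+\log n),\qquad \gamma\ge\frac{c}{Rn\log n},\qquad \frac1{Rn}\le\sigma_k^2\le\frac Rn .
$$

Consequently, with probability $1-O(n^{-8}\log(Rn))$, the object is recovered exactly from

$$
O\big(R\,(\mathrm{SRF}+\log n)\,\log^4n\,\log(Rn)\big)
$$

noiseless images.

The next example has an arbitrary intensity profile and no band limit.

**Corollary 3 (Scattering layer).** On $\mathbb Z_{n_0}^d$ let $A_{kj}=h(k-j)e^{i\phi_{kj}}$, where $h$ is any unit vector and the known phases $\phi_{kj}$ are independent and uniform. Fix $x$ with $\max|x_j|^2\le R\min|x_j|^2$. With probability at least $1-n^{-8}$ over the phases, $\tau\le C(R+\log n)$.

Finally, we consider the quantizer of [15]. For each pair of independent masks we keep only

$$
y_k=\mathrm{sign}\big(\theta(b_k(w^1))-\theta(b_k(w^2))\big),\qquad k=1,\dots,m. \tag{4}
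$$

Here $\theta$ is unknown and strictly increasing. It may change with the detector and with the pair.

**Theorem 3 (One bit recovery).** Suppose that numbers $a_k$ with $a_k\le\sigma_k^2\le Ra_k$ are known. Let $s\ge C\tau\log^4N$ and $T=\lceil\log_2s\rceil$. From the signs (4) of $Ts$ pairs, Algorithm 3 returns unit vectors $u_1,\dots,u_m$ and $\hat x$ such that, with probability at least $1-N^{-8}$,

$$
\Big(\sum_k\sigma_k^2\|u_ku_k^*-t_kt_k^*\|^2\Big)^{1/2}+\sqrt\gamma\,\mathrm{dist}(\hat x,x)\le C_R\,\frac{\tau\log^4(Ns)}{s}.
$$

In the blind super-resolution model of [15], the unknown nonzero gains in the passband are absorbed into $\theta$. There $R=\gamma=1$ and $\tau\le4\,\mathrm{SRF}$. Theorem 3 therefore gives error $O(\mathrm{SRF}\log^5(nr)/r)$ from $r=Ts$ pairs.

The following obstructions hold for every choice of masks.

**Proposition 1 (Limits).**

1. If $\gamma=0$, all masks together fail to determine $x$ up to a global phase.
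2. If $r<n/\mathrm{rank}A$, then $r$ masks determine no signal in $\mathbb C^n$. In particular, the microscope needs at least SRF masks.
3. There is a system with $\rho<2$ and $\tau=n-1$ for all signals without zeros, in which fewer than $n-1$ masks leave almost every signal undetermined.

### 2.1 Discussion and Perspectives

**Leverage versus gap.** Take $d=1$, an interval pupil, constant $\hat h$ on $P$ and constant $|x_j|$. The Fourier transform diagonalizes the walk, and gives $\gamma=1-(1-1/|P|)^2\le2/|P|$. The bound $4\rho/\gamma$ of Corollary 1 is then at least $2n$. Corollary 2 replaces it by $C(\mathrm{SRF}+\log n)$. For bounded $R$, the resulting number of images is optimal up to logarithmic factors.

**Scope.** The guarantees concern a fixed signal, and the masks have independent Gaussian pixels at the target resolution. The matrix $A$ must be known; Theorem 3 is blind only to the detector responses. We have not optimized the logarithms, and for the full Fourier matrix [8] needs fewer masks. Proposition 1 shows that linear dependence on $\tau$ is needed in the worst case. We do not claim that $\tau$ masks are necessary for every pair $(A,x)$.

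**Perspectives.** Two natural next steps are to recover an unknown aberration together with the object, and to replace the semidefinite programs by iterations of nearly linear cost.

### 2.2 Roadmap

Section 3 states the identities and the concentration bound behind the algorithms. Section 4 bounds the leverage and proves the corollaries. Section 5 gives the algorithms, and Section 6 contains the remaining proofs.

## 3 Correctness in Expectation and Concentration

For a unit vector $t$, write $y(t)=\mathrm{sign}(|w^{1*}t|^2-|w^{2*}t|^2)$. The signs in (4) are $y_k=y(t_k)$. The next two identities are known; see [2, 16].

**Proposition 2 (Correctness in expectation).** For Hermitian $S$ and a unit vector $t$,

$$
\mathbb E\big[(w^*Sw)(ww^*-I)\big]=S,\qquad \mathbb E\big[y(t)(w^1w^{1*}-w^2w^{2*})\big]=tt^* .
$$

For a general system, the one bit matrix of [15] therefore has expectation

$$
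\mathbb E\sum_ky_kD_k^*(w^1w^{1*}-w^2w^{2*})D_k=I-L .
$$

The signal is always a leading eigenvector, but the next eigenvalue is $1-\gamma$. An eigenvector perturbation argument would thus cost inverse powers of $\gamma$. We instead estimate each view separately and fit one positive semidefinite matrix to all the estimates.

**Lemma 1 (Comparison).** Let $X\succeq0$ and $\Delta_k=S_k(X)-\sigma_k^2t_kt_k^*$.

1. We have $|\mathrm{tr}\Delta_k|,\ \|\Delta_k\|_F\le\sigma_k\sqrt{\Psi_k(X)}$ and $\|\Delta_k\|_1\le3\sigma_k\sqrt{\Psi_k(X)}$.
2. If $X=zz^*$, then $\Psi(X)\le\sum_k\sigma_k^{-2}\,\mathbb E(w^*\Delta_kw)^2\le2\Psi(X)$.
3. The inequalities (3) hold.
4. If $u$ is a leading unit eigenvector of a nonzero $S\succeq0$, and $\|t\|=1$, then $1-|u^*t|^2\le2\,\mathrm{tr}((I-tt^*)S)/\mathrm{tr}S$.

Write $\mathbb E_s$ for the average over a batch, and put

$$
q=10\log(Ns),\qquad q'=\frac q{q-1},\qquad \mu=q^2\sqrt{\tau_\eta/s}.
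$$

The hypothesis $s\ge C\tau_\eta\log^4N$, with $C$ large, makes $\mu$ smaller than any prescribed absolute constant. This is immediate for $s\le N^2$. For $s>N^2$, use $\tau_\eta\le n\le\sqrt s$. We assume from now on that $\mu$ is small.

Set

$$
g_k=w^*t_k,\qquad M(w)=\sum_j\bar w_jM_j,\qquad \mathcal E(X)=\mathrm{tr}((L+\eta I)X),
$$

$$
Q_k(w,X)=w^*S_k(X)w-|g_k|^2\,t_k^*S_k(X)t_k .
$$

Row $k$ of $M(w)$ is $w^*(I-t_kt_k^*)D_k$. With $\Delta_k$ as in Lemma 1,

$$
w^*\Delta_kw=|g_k|^2\,t_k^*\Delta_kt_k+Q_k(w,X). \tag{5}
$$

**Proposition 3 (Concentration).** Let $e\in\mathbb R^m$ be random, with any dependence on $w$. Suppose that for some numbers $v_k\ge0$,

$$
\|e_k\|_{L^{2q'}}\le v_k,\qquad \|e_k\|_{L^{4q}}\le100\min\{\sqrt s\,v_k,\ q\}. \tag{6}
$$

Take $s$ independent copies of $(w,e)$. With probability at least $1-3(Ns)^{-10}$, simultaneously for all $X=ZZ^*$,

$$
\Big|(\mathbb E_s-\mathbb E)\sum_ke_kQ_k(w,X)\Big|\le C\mu\Big[\Big(\sum_kv_k^2p_k(X)\Big)^{1/2}\mathcal E(X)^{1/2}+\mathcal E(X)\Big], \tag{7}
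$$

and $\mathbb E_s\|M(w)Z\|_F^2\le2\mathcal E(X)$.

The right side of (7) involves the energy of $X$ instead of its distance to $xx^*$. A slowly varying phase error has little energy, and (7) shows that it also picks up little sampling noise. This is why no factor $1/\gamma$ appears in Theorem 1.

## 4 From Leverage to Super-Resolution

We use the identity $\sum_jM_j(L+\eta I)^\dagger M_j^*=\mathbb E\,M(L+\eta I)^\dagger M^*$, where $M=M(w)$.

**Proof of Corollary 1.** Let $V$ have rows $t_k^*D_k$. Then $V^*V=I-L\preceq I$ and

$$
M=A\,\mathrm{Diag}(\bar w)-\mathrm{Diag}(g)V .
$$

Hence $\mathbb EMM^*\preceq2AA^*+2I\preceq4\rho I$. Since $Mx=0$, we also have $M(L+\eta I)^\dagger M^*\preceq MM^*/(\gamma+\eta)$. This bounds $\tau_\eta$. Apply Theorem 1 with $\eta=\epsilon/2$.

If $|A_{kj}|^2\ge c/m$, then $\sigma_k^2\ge c/m$. For $z\perp x$ we also get $z^*Lz\ge(c/m)\sum_k\|z-\lambda_k(z)x\|^2\ge c\|z\|^2$. Thus $\gamma\ge c$, and Theorem 2 applies. ∎

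For the microscope, let $\beta(\omega)=|(P+\omega)\setminus P|$ for $\omega\in\mathbb Z_{n_0}^d$.

**Lemma 2.** We have $H:=\sum_{\omega\ne0}1/\beta(\omega)\le2\,\mathrm{SRF}+8(1+\log n)$.

*Proof.* If $\beta(\omega)<|P|$, then $\omega$ has a unique representative in $P-P$, and $\beta$ has the same value there when computed in $\mathbb Z^d$. We may therefore count its small values in $\mathbb Z^d$.

Let $\Omega_t=\{\omega\in\mathbb Z^d:\beta(\omega)\le t\}$. Since $\sum_\omega(|P|-\beta(\omega))=|P|^2$, we have $|\Omega_{|P|/2}|\le2|P|$.

For $0<t\le|P|/2$, put $a=\lfloor|P|/(2t)\rfloor\ge|P|/(4t)$. The function $\beta$ is subadditive, so the $a$-fold sumset of $\Omega_t$ lies in $\Omega_{|P|/2}$. Finite nonempty subsets of $\mathbb Z^d$ satisfy $|U+U'|\ge|U|+|U'|-1$, as one sees by ordering them lexicographically. Hence $a(|\Omega_t|-1)\le2|P|$, so $|\Omega_t|-1\le8t$.

The $i$-th smallest value of $\beta$ over nonzero $\omega$ is therefore at least $\min\{i/8,|P|/2\}$. Sum the reciprocals over $i<n$. ∎

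**Proof of Corollary 2.** Let $\xi=\|x\|_\infty^2$, let $\Pi$ project onto the vectors with spectrum in $P$, and put $\Sigma=A\,\mathrm{Diag}(|x|^2)A^*$. Unit columns give $\mathrm{SRF}\le\rho\le R_1\mathrm{SRF}$. By (H1) and (H2),

$$
\frac{\rho\xi}R\,\Pi\preceq\frac{\xi}{R_2}AA^*\preceq\Sigma\preceq\xi AA^*\preceq\rho\xi I . \tag{8}
$$

Now $\sigma_k^2=\Sigma_{kk}$ and $(AA^*)_{kk}=1$, so $\xi/R_2\le\sigma_k^2\le\xi$. The bounds on $\sigma_k^2$ follow because their sum is one.

*Step 1: the pupil edge controls the multipliers.* Fix $z$, and put $\Lambda=\mathrm{Diag}(\lambda_k(z))$. Then

$$
z^*Lz=\|A\,\mathrm{Diag}(z)-\Lambda A\,\mathrm{Diag}(x)\|_F^2 .
$$

Multiplying on the left by $I-\Pi$ removes the first term. Expand $\lambda_k(z)=\sum_\omega\hat\lambda_\omega e^{2\pi i\omega\cdot k/n_0}$. By (8),

$$
z^*Lz\ge\frac{\rho\xi}R\|(I-\Pi)\Lambda\Pi\|_F^2=\frac{\rho\xi}R\sum_\omega\beta(\omega)|\hat\lambda_\omega|^2 .
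$$

Let $z^\circ=z-\hat\lambda_0x$. This vector is linear in $z$. It satisfies $M_jz^\circ=M_jz$ and $\lambda_k(z^\circ)=\lambda_k(z)-\hat\lambda_0$. Cauchy–Schwarz gives

$$
|\lambda_k(z^\circ)|^2\le\frac{HR}{\rho\xi}\,z^*Lz . \tag{9}
$$

Since $\sum_k|A_{kj}|^2=1$, it follows that

$$
|z^\circ_j|^2\le2\|M_jz\|^2+2\xi\max_k|\lambda_k(z^\circ)|^2\le2\Big(1+\frac{HR}\rho\Big)z^*Lz . \tag{10}
$$

For $z\perp x$ we have $\|z\|\le\|z^\circ\|$. Summing (10) over $j$ and using Lemma 2 proves the bound on $\gamma$.

*Step 2: the leverage.* Writing $z=(L^\dagger)^{1/2}u$, define matrices $W_1,W_2$ by $W_1u=z^\circ$ and $(W_2u)_k=\lambda_k(z^\circ)$. Their squared row norms are bounded by the constants in (10) and (9), respectively. Moreover,

$$
M(L^\dagger)^{1/2}=A\,\mathrm{Diag}(\bar w)W_1-\mathrm{Diag}\big(A\,\mathrm{Diag}(x)\bar w\big)W_2 .
$$

Therefore

$$
\mathbb E\,ML^\dagger M^*\preceq2A\,(I\odot W_1W_1^*)A^*+2\,\Sigma\odot(W_2W_2^*).
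$$

By (8) and the Schur product theorem, $\Sigma\odot(W_2W_2^*)\preceq\rho\xi\,I\odot(W_2W_2^*)\preceq HR\,I$. Thus $\tau\le4\rho+6HR$. Lemma 2 and Theorem 2 finish the proof. ∎

**Proof of Corollary 3.** The functionals $\lambda_k$ and the matrices $L_k$ depend on $A$ only through the moduli of its entries. Hence $M_j$ is a deterministic matrix multiplied on the left by $\mathrm{Diag}((e^{i\phi_{kj}})_k)$.

The matrices $M_jL^\dagger M_j^*$ are thus independent. They lie between $0$ and $I$, because $M_j^*M_j\preceq L$. Their expected sum is diagonal, with entries $\mathrm{tr}(L_kL^\dagger)$.

In the variable $f_j=z_j/x_j$,

$$
z^*L_kz=\min_\lambda\sum_j|h(k-j)|^2|x_j|^2|f_j-\lambda|^2 .
$$

Let $L_k^0$ be this form with each $|x_j|$ replaced by $\|x\|_\infty$, and let $L^0=\sum_kL_k^0$. As forms in $f$, we have $L_k^0/R\preceq L_k\preceq L_k^0$.

On the quotient by $\ker L^0$, the trace of one form relative to another is independent of coordinates. It increases with the first form and decreases with the second. Translation invariance now gives

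$$
\mathrm{tr}(L_kL^\dagger)\le R\,\mathrm{tr}\big(L_k^0(L^0)^\dagger\big)=R\,\frac{\mathrm{rank}L^0}{n}\le R .
$$

By the matrix Chernoff bound [19, Theorem 1.1], the norm of the sum exceeds $t\ge R$ with probability at most $n(\mathrm eR/t)^t$. Take $t=C(R+\log n)$. ∎

## 5 Algorithms and Computations

Below, $b_k$ denotes the recorded value, including any noise.

**Algorithm 1 (Fitting the views).**

1. From the first batch compute $\hat\sigma_k^2=\mathbb E_sb_k$. Let $\mathcal K=\{X\succeq0:\ p_k(X)\le2\hat\sigma_k^2\text{ for all }k\}$ and $X_0=0$.
2. For $i=0,\dots,T-1$, use a fresh batch to form
$$
\hat S_k=S_k(X_i)+\mathbb E_s\big[(b_k-w^*S_k(X_i)w)(ww^*-I)\big],
$$
and choose
$$
X_{i+1}\in\arg\min_{X\in\mathcal K}\ \sum_k\hat\sigma_k^{-2}\Big[p_k(X)^2-2\,\mathrm{tr}\big(\hat S_kS_k(X)\big)\Big].
$$

A least squares fit would use $\|S_k(X)\|_F^2$ in place of $p_k(X)^2$. The two agree in rank one. In higher rank, the squared trace supplies the energy term that absorbs the right side of (7).

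**Algorithm 2 (Exact refinement).**

1. Run Algorithm 1. Let $z_0z_0^*$ be a best rank one approximation of $X_T$.
2. Take one more batch $w_1,\dots,w_s$, and define
$$
\Phi(z)_{lk}=\frac{|w_l^*D_kz|^2-b_k(w_l)}{\sqrt s\,\hat\sigma_k}.
$$
Let $J_z$ be the real derivative of $\Phi$ at $z$.
3. Iterate $z_{i+1}=z_i+h_i$, where $h_i$ minimizes $\|\Phi(z_i)+J_{z_i}h\|$ subject to $\mathrm{Im}(z_i^*h)=0$.

**Algorithm 3 (One bit version).**

1. Let $\mathcal K'=\{X\succeq0:\ a_k\le p_k(X)\le Ra_k\text{ for all }k\}$, and choose any $X_0\in\mathcal K'$.
2. For $i=0,\dots,T-1$, let $u_k$ be a leading unit eigenvector of $S_k(X_i)$. Use $s$ fresh pairs to form
$$
\hat P_k=u_ku_k^*+\mathbb E_s\big[(y_k-y(u_k))(w^1w^{1*}-w^2w^{2*})\big],
$$
and choose
$$
X_{i+1}\in\arg\min_{X\in\mathcal K'}\sum_k\mathrm{tr}\big((I-\hat P_k)S_k(X)\big).
$$
3. Return leading unit eigenvectors $u_k$ of $S_k(X_T)$ and $\hat x$ of $X_T$.

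Each minimization over $X$ is a semidefinite program of polynomial size on a compact set. Approximate solutions suffice: a feasible point with objective error $\epsilon$ adds $O(\epsilon)$ to the recursions (14) and (17) below.

## 6 Proofs

### 6.1 Identities and Obstructions

**Proof of Proposition 2.** The first identity is the Gaussian moment formula $\mathbb E[(w^*Sw)ww^*]=S+(\mathrm{tr}S)I$.

For the second, split each mask into its components along $t$ and $t^\perp$. The latter components are centered, identically distributed and independent of the former. Thus the mixed blocks vanish in expectation, and the blocks on $t^\perp$ cancel. What remains is $\mathbb E|E_1-E_2|\,tt^*=tt^*$, where $E_1,E_2$ are independent standard exponentials. ∎

**Proof of Lemma 1.** Since $\|S_k(X)\|_F\le p_k(X)$,

$$
\|\Delta_k\|_F^2\le p_k(X)^2-2\sigma_k^2\,t_k^*S_k(X)t_k+\sigma_k^4=\sigma_k^2\Psi_k(X), \tag{11}
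$$

with equality if $X=zz^*$. The bound on the trace follows from the definition of $\Psi_k$. The matrix $\Delta_k$ has at most one negative eigenvalue, so $\|\Delta_k\|_1\le|\mathrm{tr}\Delta_k|+2\|\Delta_k\|_F$. This proves part 1.

Part 2 follows from $\mathbb E(w^*\Delta_kw)^2=\|\Delta_k\|_F^2+(\mathrm{tr}\Delta_k)^2$.

For part 3, the computation in (11) gives

$$
\|X-xx^*\|_F^2\le(\mathrm{tr}X-1)^2+2\,\mathrm{tr}((I-xx^*)X).
$$

Cauchy–Schwarz gives $(\mathrm{tr}X-1)^2\le\sum_k(p_k(X)-\sigma_k^2)^2/\sigma_k^2$. Also $L\succeq\gamma(I-xx^*)$ and $\gamma\le1$. This proves the first inequality in (3). The diagonal entries of $\Delta_k$ are $|A_{kj}|^2(X_{jj}-|x_j|^2)$. So the sum in the second inequality is at most $\sum_k\|\Delta_k\|_1\le3\sqrt{\Psi(X)}$.

For part 4, normalize $\mathrm{tr}S=1$ and put $a=1-t^*St$. The leading eigenvalue is at least $1-a$, so $a\ge(1-a)(1-|u^*t|^2)$. This gives the claim for $a\le1/2$, and it is trivial otherwise. ∎

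**Proof of Proposition 1.** If $\gamma=0$, there is a $z\notin\mathbb Cx$ with $z_j=\lambda_k(z)x_j$ whenever $A_{kj}\ne0$. On the support of $x$, the ratio $z_j/x_j$ is nonconstant, but it is constant on the pixels seen by any one detector. Change the sign of $x$ on one level set of this ratio. Each $D_kx$ changes at most by a sign, so all patterns are unchanged.

If $r\,\mathrm{rank}A<n$, the $r$ matrices $A\,\mathrm{Diag}(\bar w_l)$ have a common nonzero null vector. Adding any multiple of it leaves the data unchanged.

For part 3, stack $\sqrt{1-1/n}\,I_n$ and the row $n^{-1/2}(1,\dots,1)$. Then $\rho=2-1/n$. If $x$ has no zeros, only the last detector contributes to $L=(I-xx^*)/n$, so $\tau=n-1$. For fixed moduli, the $n-1$ relative phases affect only $r$ readings, through a real analytic map. Almost every point has a neighborhood on which this map has constant rank. If $r<n-1$, its fibre through such a point has positive dimension. ∎

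### 6.2 Concentration

For a random matrix, $\|Y\|_{L^p}$ means $(\mathbb E\|Y\|^p)^{1/p}$. We use two published bounds.

First, let $Y_l$ be independent, symmetrically distributed Hermitian matrices of size $d\ge3$, and let $q\ge2\log d$. By [3, Theorem A.1],

$$
\Big\|\sum_lY_l\Big\|_{L^q}\le C\sqrt q\,\Big\|\sum_l\mathbb EY_l^2\Big\|^{1/2}+Cq\,\Big\|\max_l\|Y_l\|\Big\|_{L^q}.
$$

Now let $Y$ be any random matrix with at most $2N$ rows and columns, and put $\mathsf v(Y)=\max\{\|\mathbb EYY^*\|,\|\mathbb EY^*Y\|\}$. Apply symmetrization, Hermitian dilation and Markov's inequality, noting that $s^{1/q}\le2$. With probability at least $1-(Ns)^{-10}$,

$$
\|(\mathbb E_s-\mathbb E)Y\|\le C\Big(\sqrt{\frac{q\,\mathsf v(Y)}s}+\frac qs\|Y\|_{L^q}\Big). \tag{12}
$$

Second, an $m\times n$ Gaussian series $Y$ satisfies $\mathbb P(\|Y\|\ge t)\le N\exp(-t^2/(2\mathsf v(Y)))$ [19, Theorem 1.5]. Apply this to

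$$
B=M(w)\big((L+\eta I)^\dagger\big)^{1/2}.
$$

We have $\mathbb EB^*B\preceq I$ and $\|\mathbb EBB^*\|\le\tau_\eta$. Therefore

$$
\|B\|_{L^{4q}}\le C\sqrt{\tau_\eta q}. \tag{13}
$$

We also use $\|\max_k|\xi_k|\|_{L^p}\le2\max_k\|\xi_k\|_{L^p}$, valid for any $m$ random variables and $p\ge q$.

**Proof of Proposition 3.** Put $W=(L+\eta I)^{1/2}Z$ and $\alpha_k=t_k^*D_kZ$. Then $\|W\|_F^2=\mathcal E(X)$ and $\|\alpha_k\|^2\le p_k(X)$. Since $\ker L\subset\ker M(w)$, we have $M(w)Z=BW$. With subscripts denoting rows, $w^*D_kZ=g_k\alpha_k+(BW)_k$, so

$$
Q_k(w,X)=2\,\mathrm{Re}\big(\bar g_k(BW)_k\alpha_k^*\big)+\|(BW)_k\|^2 .
$$

Define

$$
Y_1=\mathrm{Diag}(e_k\bar g_k/v_k)\,B,\qquad Y_2=B^*\mathrm{Diag}(e)B .
$$

If $v_k=0$, then $e_k=0$ almost surely, and we set that row of $Y_1$ to zero. Neither matrix depends on $X$, and

$$
\sum_ke_kQ_k=2\,\mathrm{Re}\sum_kv_k(Y_1W)_k\alpha_k^*+\mathrm{tr}(W^*Y_2W).
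$$

By Cauchy–Schwarz, (7) follows once both matrices deviate from their means by at most $C\mu$.

*The matrix $Y_1$.* Hölder's inequality and (6) give $\mathbb E[e_k^2\xi]\le v_k^2\|\xi\|_{L^q}$ for every $\xi\ge0$. For a unit vector $u$, both $g_k$ and $(Bu)_k$ are Gaussian. Hence

$$
\mathbb E\|Y_1u\|^2\le\sum_k\big\||g_k|^2|(Bu)_k|^2\big\|_{L^q}\le Cq^2\,\mathbb E\|Bu\|^2\le Cq^2 .
$$

Also $Y_1Y_1^*\preceq\|B\|^2\mathrm{Diag}(e_k^2|g_k|^2/v_k^2)$. The same Hölder bound and (13) give $\|\mathbb EY_1Y_1^*\|\le C\tau_\eta q^2$. Finally, (6) and (13) give $\|Y_1\|_{L^q}\le Cq\sqrt{s\tau_\eta}$. By (12), the deviation is at most $C\mu$.

*The matrix $Y_2$.* We have $\|Y_2\|_{L^q}\le C\tau_\eta q^2$ and

$$
\mathbb E\|Y_2u\|^2\le\mathbb E\big[\|e\|_\infty^2\|B\|^2\|Bu\|^2\big]\le C\tau_\eta q^3 .
$$

The last step uses Hölder's inequality and the Gaussian bound $\mathbb E\|Bu\|^4\le C$. By (12), the deviation is at most $C(\mu+\mu^2)\le C\mu$.

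The same calculation with all $e_k=1$ gives $\mathbb E_sB^*B\preceq2I$, which is the last assertion. ∎

### 6.3 Proof of Theorem 1

By (12), in any given batch $\mathbb E_s|g_k|^2\in[3/4,5/4]$ for all $k$, except with probability $m(Ns)^{-10}$. Since $\nu\le1/4$, the first batch gives

$$
\sigma_k^2/2\le\hat\sigma_k^2\le2\sigma_k^2 .
$$

Thus $xx^*\in\mathcal K$. Every $X\in\mathcal K$ satisfies

$$
p_k(X)\le4\sigma_k^2,\qquad \Psi_k(X)\le17\sigma_k^2,\qquad \mathcal E(X)\le\min\{8,\ \Psi(X)/2+4\eta\}.
$$

Condition on the past. Let $\Delta_k,\Psi_k,\Psi$ refer to the current iterate, and let primes refer to the next iterate $X'$. Put $e_k=-w^*\Delta_kw/\hat\sigma_k^2$, and let $\zeta_k$ be the noise. Proposition 2 gives

$$
\Xi_k:=\frac{\hat S_k-\sigma_k^2t_kt_k^*}{\hat\sigma_k^2}=(\mathbb E_s-\mathbb E)\big[e_k(ww^*-I)\big]+\hat\sigma_k^{-2}\,\mathbb E_s\big[\zeta_k(ww^*-I)\big].
$$

By the identity in (11), the objective equals, up to a constant,

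$$
\sum_k\frac{\sigma_k^2}{\hat\sigma_k^2}\Psi_k(X)-2\sum_k\mathrm{tr}\big(\Xi_kS_k(X)\big).
$$

Comparing $X'$ with $xx^*$ yields $\Psi'\le4\sum_k\mathrm{tr}(\Xi_k\Delta_k')$. Using (5), we split this sum into three parts.

*The terms $Q_k$.* Diagonalize $\Delta_k$ and use Lemma 1. For $p\ge1$,

$$
\|e_k\|_{L^p}\le p\,\|\Delta_k\|_1/\hat\sigma_k^2\le6p\sqrt{\Psi_k}/\sigma_k .
$$

So (6) holds with $v_k=18\sqrt{\Psi_k}/\sigma_k$. Since $\sum_kv_k^2p_k(X')\le C\Psi$, Proposition 3 bounds this part by $C\mu(\Psi+\Psi'+\eta)$.

*The scalar terms.* The variables $e_k$ and $e_k|g_k|^2$ have $L^2$ norm at most $Cv_k$ and $L^q$ norm at most $Cq^2v_k$. By (12), their deviations are at most $C\mu v_k$. They are multiplied by $\mathrm{tr}\Delta'_k$ and $t_k^*\Delta'_kt_k$, whose moduli are at most $\sigma_k\sqrt{\Psi_k'}$. The total is at most $C\mu\sqrt{\Psi\Psi'}$.

*The noise.* This part is at most $2\nu\sum_k\mathbb E_s|w^*\Delta_k'w-\mathrm{tr}\Delta_k'|$. Use (5), the expansion of $Q_k$ in Section 6.2, and the last assertion of Proposition 3. Cauchy–Schwarz gives the bound

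$$
C\nu\Big(\sqrt{\Psi'}+\sqrt{\mathcal E(X')}+\mathcal E(X')\Big)\le C\nu\sqrt{\Psi'+\eta}.
$$

For small $\mu$, these estimates give $\Psi'\le\frac15(\Psi+\Psi'+\eta)+C\nu^2$. Hence

$$
\Psi'\le\tfrac14(\Psi+\eta)+C\nu^2 . \tag{14}
$$

Each batch involves $O(m)$ applications of (12), so it fails with probability at most $(Ns)^{-8}$. Since $\Psi(0)=1$, iterating (14) proves the theorem. ∎

### 6.4 Proof of Theorem 2

Take $\eta=0$ and work on the event of Theorem 1. We have

$$
(J_zh)_{lk}=\frac{2\,\mathrm{Re}\big(\overline{w_l^*D_kz}\;w_l^*D_kh\big)}{\sqrt s\,\hat\sigma_k}.
$$

Markov's inequality gives $\mathbb E_s\|w\|^4\le N^{12}$ with probability at least $1-N^{-10}$. Then

$$
\|J_zh\|\le K\|z\|\|h\|,\qquad K=3N^6/\sigma_{\min}.
$$

*Injectivity of the derivative.* On the real space $\mathcal H=\{h:\mathrm{Im}(x^*h)=0\}$, put $c_k=\mathrm{Re}(t_k^*D_kh)$ and define

$$
(Gh)_k=\mathrm{Re}(\bar g_k\,w^*D_kh)=|g_k|^2c_k+\mathrm{Re}\big(\bar g_k(Mh)_k\big).
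$$

The variables $g_k$ and $(Mh)_k$ are independent. Since $x^*h=\sum_k\sigma_kc_k$,

$$
\mathbb E\|Gh\|^2=2\sum_kc_k^2+\tfrac12h^*Lh\ge2|x^*h|^2+\tfrac12h^*Lh\ge\tfrac\gamma2\|h\|^2 .
$$

Choose coordinates on $\mathcal H$ in which $\mathbb EG^{\mathsf T}G=I$. In these coordinates,

$$
\|G\|\le C\big(\|g\|_\infty^2+\|g\|_\infty\|B\|\big),
$$

so $\|G^{\mathsf T}G\|_{L^q}\le C\tau q^2$. Each entry of $Gu$ has comparable $L^4$ and $L^2$ norms, so $\mathbb E\|Gu\|^4\le C$ for unit $u$. Hence $\mathsf v(G^{\mathsf T}G)\le C\tau q^2$. By (12), $\mathbb E_sG^{\mathsf T}G\succeq I/2$. Returning to the Euclidean norm,

$$
\|J_xh\|^2\ge2\,\mathbb E_s\|Gh\|^2\ge\tfrac\gamma2\|h\|^2\qquad(h\in\mathcal H). \tag{15}
$$

This statement is unchanged when $x$ is multiplied by a global phase.

*One iteration.* Suppose that $\delta=\mathrm{dist}(z,x)\le\sqrt\gamma/(4K)$. Choose the phase of $x$ so that $z^*x\ge0$, and let $f=x-z$. Then $\|f\|=\delta$ and $\mathrm{Im}(z^*f)=0$.

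If $\mathrm{Im}(z^*u)=0$, then $|\mathrm{Im}(x^*u)|\le\delta\|u\|$. Using $J_x(ix)=0$ and (15),

$$
\|J_zu\|\ge\Big(\sqrt{\gamma(1-\delta^2)/2}-K\delta\Big)\|u\|\ge\frac{\sqrt\gamma}4\|u\| .
$$

Also $0=\Phi(x)=\Phi(z)+J_zf+\frac12J_ff$. For the least squares step $h$, the vector $J_z(h-f)$ is therefore an orthogonal projection of $\frac12J_ff$. It follows that

$$
\mathrm{dist}(z+h,x)\le\|h-f\|\le\frac{2K}{\sqrt\gamma}\,\delta^2\le\frac\delta2 .
$$

*The starting point.* Expanding both sides shows that $\mathrm{dist}(z,x)^2\le2\|zz^*-xx^*\|_F^2$ for every $z$. The choice of $z_0$, inequality (3) and Theorem 1 give

$$
\mathrm{dist}(z_0,x)^2\le8\|X_T-xx^*\|_F^2\le8\cdot4^{-T}/\gamma .
$$

For the stated $T$, this is at most $\gamma/(16K^2)$. ∎

### 6.5 Proof of Theorem 3

Take $\eta=0$, so that $\mathcal E(X)=\mathrm{tr}(LX)$. The set $\mathcal K'$ contains $xx^*$. Its elements satisfy $\sigma_k^2/R\le p_k(X)\le R\sigma_k^2$ and $\mathcal E(X)\le R$.

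Condition on the past, and let $\mathcal E$ be the energy of the current iterate. Put

$$
\delta_k=\|u_ku_k^*-t_kt_k^*\|,\qquad \delta^2=\sum_k\sigma_k^2\delta_k^2,\qquad e_k=y(t_k)-y(u_k).
$$

Since $\delta_k^2=1-|u_k^*t_k|^2$, part 4 of Lemma 1 gives

$$
\delta^2\le2R\,\mathcal E . \tag{16}
$$

*Disagreements are rare.* Let $w^\pm=(w^1\pm w^2)/\sqrt2$. These are independent standard complex Gaussian vectors, and

$$
U_k:=|w^{1*}t_k|^2-|w^{2*}t_k|^2=2\,\mathrm{Re}\big((w^-)^*t_kt_k^*w^+\big).
$$

Define $\hat U_k$ in the same way from $u_k$. Given $w^+$, the probability that $U_k$ and $\hat U_k$ have different signs is $1/\pi$ times the real angle between $t_kt_k^*w^+$ and $u_ku_k^*w^+$. This is at most

$$
\frac{\|(t_kt_k^*-u_ku_k^*)w^+\|}{|t_k^*w^+|}.
$$

The numerator has $L^3$ norm at most $C\delta_k$. The inverse modulus of a standard complex Gaussian belongs to $L^{3/2}$. Hence $\mathbb P(e_k\ne0)\le C\delta_k$.

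Since $|e_k|\le2$ and $s^{1/q}\le2$, condition (6) holds with $v_k^2=C(\delta_k+1/s)$. Consequently

$$
v^2:=\sum_k\sigma_k^2v_k^2\le C(\delta+\mu^2).
$$

When $e_k\ne0$ we have $|U_k|\le|U_k-\hat U_k|$. Also $\|U_k-\hat U_k\|_{L^p}\le4p\delta_k$. Hölder's inequality gives

$$
\|e_kU_k\|_{L^2}\le Cq\delta_kv_k,\qquad \|e_kU_k\|_{L^q}\le Cq\delta_k .
$$

By (12) and $v_k\ge s^{-1/2}$, we obtain $|(\mathbb E_s-\mathbb E)e_kU_k|\le C\mu\delta_kv_k$.

*The recursion.* By Proposition 2, $\mathbb E\hat P_k=t_kt_k^*$. Compare the next iterate $X'$ with $xx^*$ in the objective, and use (5):

$$
\mathcal E'\le(\mathbb E_s-\mathbb E)\sum_ke_k\Big[U_k\,t_k^*\Delta_k't_k+Q_k(w^1,X')-Q_k(w^2,X')\Big].
$$

We have $|t_k^*\Delta'_kt_k|\le R\sigma_k^2$. Applying Proposition 3 to both $(w^1,e)$ and $(w^2,e)$ gives

$$
\mathcal E'\le C_R\,\mu\big(\delta v+v\sqrt{\mathcal E'}\big)+C\mu\,\mathcal E' .
$$

Absorb the terms containing $\mathcal E'$ and insert the bound on $v$. Young's inequality and (16) then give

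$$
\mathcal E'\le C_R\big(\mu\delta^{3/2}+\mu^2\delta+\mu^4\big)\le\frac{\delta^2}{8R}+C_R\mu^4\le\frac{\mathcal E}4+C_R\mu^4 . \tag{17}
$$

All $T$ steps succeed with probability at least $1-T(Ns)^{-8}\ge1-N^{-8}$. Since $4^{-T}\le s^{-2}\le\mu^4$, we get $\mathcal E(X_T)\le C_R\mu^4$.

Inequality (16) now bounds the error in the views. Part 4 of Lemma 1, with $\mathrm{tr}X_T\ge1/R$, gives

$$
\gamma\,\mathrm{dist}(\hat x,x)^2\le2\gamma\big(1-|\hat x^*x|^2\big)\le4R\,\mathcal E(X_T).
$$

Finally, $\mu^2=\tau q^4/s$. ∎
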